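# Fletcher–Reeves Momentum with a Fixed Learning Rate Tunes Itself to Polyak's Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate gradient optimizers for deep learning replace the line search by a learning rate, and their convergence proofs often damp the conjugate coefficient to zero. We prove that the undamped Fletcher–Reeves coefficient accelerates by itself. Consider a convex quadratic with largest eigenvalue at most $L$ and smallest active eigenvalue $\mu$. For every fixed learning rate $\alpha\le c_0/L$, where $c_0$ is an absolute constant, the gradient decays at the rate $1-\sqrt{\alpha\mu}$. Moreover, the coefficient converges to $(1-\sqrt{\alpha\mu})^2$, which is Polyak's optimal momentum. No line search, restart, function value or estimate of $\mu$ is used. Acceleration persists locally for nonconvex Polyak–Łojasiewicz losses with small gradient errors, whereas damping the coefficient destroys it.

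## 1 Introduction

Neural networks are usually trained by gradient methods with momentum, such as the heavy ball method [1] and Adam [2]. On a quadratic with condition number $\kappa$, momentum can reduce the iteration count from order $\kappa$ to order $\sqrt\kappa$. The coefficient that achieves this depends on the smallest curvature, which is rarely known.

The conjugate gradient method [3, 4] computes its momentum from the gradients. Its classical theory relies on orthogonality created by a line search. Since a line search is expensive in training, deep learning versions keep the conjugate coefficient and use a learning rate instead.

CoBA [5] and the CG-like-Adam of Tian, Xu, Zhang and Li [6] also multiply the coefficient by a factor $t^{-a}$. The purpose of [6] is faster training, but in its bound the conjugate term appears only as an additional error. Constant learning rates are left open there. This raises a basic question: *does a conjugate coefficient accelerate anything once the line search is removed?*

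The closest results are those of Wang and Ye [7] and Hu et al. [8]. They observed fast convergence of the Fletcher–Reeves (FR) method with a fixed step and proved a Chebyshev-type bound on quadratics. That bound assumes that all gradients so far are linearly independent, so it cannot apply once the iteration count reaches the dimension. It also contains the uncontrolled condition number of the matrix of normalized gradients. The other bound in [7] gives a non-accelerated rate for $T$ steps, with a learning rate of order $T^{-2}$.

Other methods adapt the momentum by additional devices. These include restarts [9], knowledge of the optimal value [10], and curvature estimates [11, 12]. The recent methods of [13] use averaged ratios of residual norms and are proved to be at least as fast as gradient descent on quadratics. Under the Polyak–Łojasiewicz (PL) inequality, local acceleration is known when the momentum is tuned using the PL constant [14, 15].

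This paper makes three contributions.

(i) On every convex quadratic, FR with a small fixed learning rate is accelerated from every starting point. The bound holds at every iteration and does not depend on the dimension. The coefficient converges to the optimal heavy ball momentum, so the rate is exact.

(ii) Acceleration holds locally for nonconvex PL losses, whose minimizers need not be isolated, and it tolerates small gradient errors.

(iii) Exact examples show that the damped FR direction and the Polak–Ribière–Polyak (PRP) direction do not accelerate.

## 2 Preliminaries

### 2.1 Notation

$\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the $\ell_1$ norm. Products and squares of vectors are element-wise. A scalar added to a matrix means that multiple of the identity. For a sequence, $\Delta u_k=u_{k+1}-u_k$.

### 2.2 Heavy Ball and Polyak's Momentum

All methods considered here have the form
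$$d_t=g_t+\beta_td_{t-1},\qquad x_{t+1}=x_t-\alpha d_t,\qquad d_{-1}=0,\tag{1}$$
where $g_t$ is an exact or noisy gradient at $x_t$. The heavy ball method uses a constant $\beta_t=\beta$. On a quadratic with extreme eigenvalues $\mu$ and $L$, and with $\alpha\le1/L$, the best constant is $\beta=(1-\sqrt{\alpha\mu})^2$. It gives the convergence factor $1-\sqrt{\alpha\mu}$, compared with $1-\alpha\mu$ for gradient descent.

### 2.3 Vanilla Conjugate Gradient

The FR and PRP coefficients are
$$\gamma_t^{\rm FR}=\frac{\|g_t\|^2}{\|g_{t-1}\|^2},\qquad \gamma_t^{\rm PRP}=\frac{\langle g_t,g_t-g_{t-1}\rangle}{\|g_{t-1}\|^2}.$$
The vanilla direction takes $\beta_t=\gamma_t$ in (1). With indices starting at zero, the CG-like direction of [6] takes $\beta_t=-\gamma_t/(t+1)^a$ with $a\ge\frac12$.

## 3 Fixed-Step Fletcher–Reeves

### 3.1 Algorithm

We study the method called FRGD in [7].

> **Algorithm 1.** Input: $x_0$ and $\alpha>0$. Set $\gamma_0=0$ and $d_{-1}=0$. For $t=0,1,\dots$:
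>
> 1. Obtain the gradient $g_t$, and stop if $g_t=0$.
> 2. If $t\ge1$, set $\gamma_t=\|g_t\|^2/\|g_{t-1}\|^2$.
> 3. Set $d_t=g_t+\gamma_td_{t-1}$ and $x_{t+1}=x_t-\alpha d_t$.

The coefficient is not clipped and may exceed one.

### 3.2 Assumptions and Convergence Analysis

The first assumption describes the quadratic case. The other three describe the nonconvex case.

**A3.1.** $f(x)=\frac12\langle x,Hx\rangle-\langle b,x\rangle$ is bounded below, $0\preceq H\preceq LI$, $g_t=\nabla f(x_t)$ and $g_0\ne0$. The number $\mu>0$ is the smallest eigenvalue of $H$ whose eigenspace is not orthogonal to $g_0$.

**A3.2.** On the open ball $\mathcal B$ of radius $R$ about $x_0$, the Hessian of $f$ exists, is $L_2$-Lipschitz, and has norm at most $L$.

**A3.3.** For some $f^*$ and $\mu\in(0,L]$, the inequality $0\le2\mu(f-f^*)\le\|\nabla f\|^2$ holds on $\mathcal B$.

**A3.4.** $g_t=\nabla f(x_t)+\zeta_t$ with $\|\zeta_t\|\le\nu_t\|\nabla f(x_t)\|$.

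**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. If A3.1 holds and $0<\alpha\le c_0/L$, then Algorithm 1 satisfies $0<\|g_t\|\le7\|g_0\|$ for all $t$, and*
$$\|g_t\|\le\frac{(1-\sqrt{\alpha\mu})^{t-s}}{\sqrt{\alpha\mu}}\,\|g_s\|\qquad(0\le s\le t).\tag{2}$$
*Moreover,*
$$\lim_{t\to\infty}\gamma_t=(1-\sqrt{\alpha\mu})^2.\tag{3}$$

*Proof.* See Appendix B. ∎

**Theorem 3.2.** *Suppose A3.2–A3.4 hold, $0<\alpha\le c_0/L$ and $0<\mu'<\mu$. There is $\delta>0$, depending only on $\alpha,\mu,\mu',L_2,R$, such that*
$$\|\nabla f(x_0)\|+\sum_{t\ge0}(t+1)^3\nu_t\le\delta$$
*implies the following. The iterates of Algorithm 1 stay in $\mathcal B$ and stop at, or converge to, a point where $f=f^*$. Along the run,*
$$\|g_t\|\le\frac{(1-\sqrt{\alpha\mu'})^{t-s}}{\sqrt{\alpha\mu'}}\,\|g_s\|\qquad(0\le s\le t).\tag{4}$$

*Proof.* See Appendix C. ∎

Theorem 3.2 holds along each sample path, so the errors need not be unbiased or independent.

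**Corollary 3.1.** *Under A3.1, let $\alpha=c_0/L$, $\kappa=L/\mu$ and $0<\eta<1$. Then $\|g_t\|\le\eta\|g_0\|$ whenever*
$$t\ge\sqrt{\kappa/c_0}\;\ln\frac{\sqrt{\kappa/c_0}}{\eta}.$$
*No heavy ball method with the same learning rate has a smaller convergence factor (spectral radius).*

*Proof.* See Appendix D. ∎

The order $\sqrt\kappa$ is optimal for first-order methods in high dimension [16].

The proof starts from the Lanczos-type recurrence for the normalized gradients, which also appears in [7, 8]. In effect, we show that the associated tridiagonal matrix has no eigenvalue below $\alpha\mu$. This strategy comes from the finite precision theory of Paige [17] and Greenbaum [18]. Their arguments need consecutive vectors to be nearly orthogonal, whereas here they are nearly parallel.

We replace orthogonality by an identity involving two resolvents (Lemma 3). It was suggested by the resolvent integrals of the Neumann system, described by Moser [19]. The remaining term in the identity has a favourable sign. This follows from a discrete form of the Darboux commutation argument [20], together with a Fourier estimate that exploits the unit length of the vectors (Lemma 2).

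## 4 Comparisons

The following comparisons are exact calculations for (1), without Adam's moment estimates. Take $f(x)=\frac\mu2x^2$, or start any quadratic along its slowest eigenvector. Put $m=\alpha\mu$ and $s_t=1-x_{t+1}/x_t$. Then
$$s_0=m,\qquad s_t=m+\beta_t\frac{s_{t-1}}{1-s_{t-1}}.$$

For Algorithm 1 this becomes $s_t=m+s_{t-1}(1-s_{t-1})$, whose positive fixed point is $\sqrt m$. The fixed point is repelling for $m>1$, and for $m=2$ the sequence $|x_t|$ is constant. Some restriction on $\alpha L$ is therefore necessary. From now on let $m<\frac14$.

### 4.1 Compare Algorithm 1 with the CG-like Direction

Allow either sign in $\beta_t=\pm\gamma_t^{\rm FR}/(t+1)^a$, with $a\ge\frac12$. Then
$$s_t=m\pm(t+1)^{-a}s_{t-1}(1-s_{t-1}).$$
Induction gives $0\le s_t\le m$ for the minus sign and $0\le s_t\le m/(1-2^{-1/2})<4m$ for the plus sign. Hence $|x_t|\ge(1-4m)^t|x_0|$ and $s_t\to m$. The damped direction has the convergence factor of gradient descent.

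### 4.2 Compare Algorithm 1 with PRP

Here $\beta_t=-s_{t-1}(1-s_{t-1})$, so $s_t=m-s_{t-1}^2\in[0,m]$. Even without damping, PRP is no faster than gradient descent on this example. Thus FR and PRP, which coincide on quadratics under exact line search, have different orders of complexity under a fixed learning rate.

## 5 Conclusion

The FR coefficient needs no line search to find the optimal momentum on a quadratic. The resulting acceleration persists near nonconvex PL minimizers.

The results have three limitations. The constant $c_0$ from the proof is small and has not been computed, and we do not know whether every $\alpha<1/L$ works. Theorem 3.2 is local and does not cover persistent noise. Finally, a fixed preconditioner is covered by a change of variables, with norms taken in its metric, but Adam's changing preconditioner is not.

## Appendix A. Proof of Some Lemmas

Let $\epsilon>0$ be a sufficiently small absolute constant, and put $h=\epsilon/6$ and $c_0=h^2$. In this appendix, $C$ and the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $\epsilon$, $n$ or the dimension.

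Let $A$ be symmetric with $mI\preceq A\preceq h^2I$, and let $0<z<m$. Let $\psi_0,\dots,\psi_{n+1}$ be unit vectors and $r_0,\dots,r_n\ge0$. Put $r_{-1}=0$ and $\gamma_k=r_{k-1}^2$. The standing hypothesis is
$$\begin{gathered}r_k\psi_{k+1}+r_{k-1}\psi_{k-1}=(1+\gamma_k-A)\psi_k-e_k\quad(0\le k\le n),\\ \sum_{k=0}^n(k+1)^3\|e_k\|\le m-z.\end{gathered}\tag{A.1}$$
As long as $w_k<1$, define
$$w_0=z,\qquad w_{k+1}=z+\frac{\gamma_{k+1}w_k}{1-w_k},\qquad q_k=(1-w_k)\psi_k-r_k\psi_{k+1}.\tag{A.2}$$
The number $w_k\ge z$ is the relative decrease at step $k$ of a fictitious eigencomponent with eigenvalue $z$.

Lemmas 1–4 assume the following induction hypothesis, which Lemma 5 removes:
$$w_k\le\epsilon,\qquad\|q_k\|\le\epsilon\qquad(0\le k\le n).\tag{$\mathrm I_n$}$$
It implies $|r_k-1|\le2\epsilon$ and $\|\Delta\psi_k\|\le4\epsilon$ for $0\le k\le n$.

Define positive weights by $\phi_0=1$ and $r_k\phi_{k+1}=(1-w_k)\phi_k$. By (A.2),
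$$r_k\phi_{k+1}+r_{k-1}\phi_{k-1}=(1+\gamma_k-z)\phi_k\qquad(0\le k\le n).\tag{A.3}$$
Extend $\phi$ by $\phi_k=1$ for $k<0$ and $\phi_k=\phi_{n+1}$ for $k>n+1$. Consecutive weights have ratio $1+O(\epsilon)$. Write $\|a\|_\phi^2=\sum_{k\in\mathbb Z}\phi_k^2a_k^2$, and set
$$D_k=(1-w_k)\phi_k^2\frac{(\Delta w_k)^2}{w_kw_{k+1}},\qquad \mathcal D=\sum_{k=0}^{n-1}D_k,$$
$$\mathcal G=\sum_{k=1}^{n-1}\phi_k^2(\Delta\gamma_k)^2,\qquad\mathcal M=1+\mathcal D+\mathcal G+\phi_n^2.$$

**Lemma 1.** *Under $(\mathrm I_n)$:*

(a) $\sum_{k=0}^{n-1}\phi_k^2(\Delta w_k)^2\le2\epsilon^2\mathcal D$.

(b) $\phi_k^2\le C(k+1)^3\mathcal M$ *for* $k\ge0$.

(c) *For every finitely supported sequence $a\ge0$ and every $j\in\mathbb Z$,*
$$\|a_{\cdot+j}\|_\phi\le2\|a\|_\phi+Cj^2\sqrt{\mathcal M}\,\max_ka_k.$$

*Proof.* Part (a) follows from $w_kw_{k+1}\le\epsilon^2$.

Put $u_k=\phi_{k+1}/\phi_k-1=O(\epsilon)$. For $0\le k\le n-2$ we have $|\Delta u_k|\le C(|\Delta w_k|+|\Delta\gamma_{k+1}|)$. The only other nonzero differences occur at $k=-1,n-1,n$. Hence $\|\Delta u\|_\phi^2\le C\mathcal M$.

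Sum the identity
$$\Delta(u_k^3\phi_k^2)=(u_{k+1}^3-u_k^3)\phi_{k+1}^2+u_k^4(2+u_k)\phi_k^2$$
over $\mathbb Z$. The left side sums to zero, so Cauchy–Schwarz gives $\|u^2\|_\phi^2\le C\|u^2\|_\phi\|\Delta u\|_\phi$. Since $\Delta^2\phi_k=\phi_{k+1}\Delta u_k+u_k^2\phi_k$, it follows that
$$\sum_{k\in\mathbb Z}(\Delta^2\phi_k)^2\le C\mathcal M.\tag{A.4}$$
As $\Delta\phi_{-1}=0$, this gives $|\Delta\phi_k|\le C\sqrt{(k+1)\mathcal M}$ for $k\ge0$, and (b) follows.

For (c), positivity of $\phi_{k+2j}$ gives
$$\phi_k\le2\phi_{k+j}+|\phi_k-2\phi_{k+j}+\phi_{k+2j}|.$$
The last expression is a sum of $j^2$ translates of $\Delta^2\phi$. Multiply by $a_{k+j}$, take the $\ell_2$ norm, and use (A.4). ∎

The next lemma shows that spectral averages of $\psi_k$ change much less than the coefficient does. For $n\ge1$, define
$$a_0=a_n=\sqrt\epsilon,\qquad a_k=|\Delta\gamma_k|+\|e_k\|\quad(1\le k\le n-1),$$
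and $a_k=0$ otherwise. Then $a_k\le\sqrt\epsilon$ for all $k$, and $|\Delta\gamma_n|+\|e_n\|\le a_n$. Put
$$N=\epsilon^{-1/4},\qquad\Xi_t=N^{-2}\sum_{j\in\mathbb Z}(1+|j|/N)^{-4}a_{t+j}.$$
Note that $\Xi_{t+1}\le C\Xi_t$ and $\epsilon a_t\le\Xi_t$.

**Lemma 2.** *Assume $(\mathrm I_n)$ with $n\ge1$. Then $\|\Xi\|_\phi\le C\epsilon^{1/4}\sqrt{\mathcal M}$. If $\|\chi\|_{C^6[-1,1]}\le1$, then*
$$|\Delta\langle\psi_t,\chi(A)\psi_t\rangle|\le C\Xi_t\qquad(0\le t\le n),\tag{A.5}$$
$$|\Delta\langle\psi_t,\chi(A)\psi_{t+1}\rangle|\le C\Xi_t\qquad(0\le t\le n-1).\tag{A.6}$$

*Proof.* Lemma 1(b) and (A.1) give $\|a\|_\phi^2\le C\mathcal M$. By Lemma 1(c),
$$\|\Xi\|_\phi\le C(N^{-1}+N\sqrt\epsilon)\sqrt{\mathcal M}\le C\epsilon^{1/4}\sqrt{\mathcal M}.$$

*Step 1: freezing the coefficient.* Fix $t$ and put $B=(A-(1-r_t)^2)/r_t$, so that $\|B\|\le C\epsilon^2$. For $1\le k\le n$, let
$$\tilde e_k=\psi_{k+1}+\psi_{k-1}-(2-B)\psi_k=O(\epsilon).$$
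By (A.1),
$$\begin{aligned}r_t\tilde e_k={}&(r_t-r_k)\Delta\psi_k-(r_t-r_{k-1})\Delta\psi_{k-1}\\&+\big[(1-r_{k-1})^2-(1-r_t)^2-(r_k-r_{k-1})\big]\psi_k-e_k.\end{aligned}$$
Therefore
$$\|\tilde e_k\|\le C\tilde a_k,\qquad\text{where }\ \tilde a_k=a_k+\epsilon\sum_{i=\min(k,t)}^{\max(k,t)}a_i.$$

*Step 2: a recurrence for the squares.* Work in an orthonormal eigenbasis of $A$. Let $\lambda_i$ and $\Lambda_i$ be the diagonal entries of $A$ and of $\Lambda=B(4-B)$. Thus $|\Lambda_i|\le CN^{-8}$.

Define $F_k=\psi_{k+1}^2-\psi_k^2$ for $0\le k\le n$ and $\sigma_k=\tilde e_k(2\psi_{k+1}-\tilde e_k)$ for $1\le k\le n$. Extend both by zero. Because the $\psi_k$ are unit vectors,
$$\sum_iF_{k,i}=0,\qquad\|F_k\|_1\le8\epsilon,\qquad\|\sigma_k\|_1\le C\min(\tilde a_k,\epsilon).\tag{A.7}$$
For $k\in\mathbb Z$, define $\tau_k$ by
$$F_{k+1}+F_{k-1}-(2-\Lambda)F_k=\Delta\sigma_k+\tau_k.\tag{A.8}$$
For $1\le k\le n-1$, square and subtract the two relations
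$$\psi_{k+2}-\tilde e_{k+1}=(2-B)\psi_{k+1}-\psi_k,\qquad\psi_{k-1}-\tilde e_k=(2-B)\psi_k-\psi_{k+1}.$$
This gives $\tau_k=2\tilde e_k(\psi_{k+1}-\psi_{k-1})$, so $\|\tau_k\|_1\le C\epsilon\tilde a_k$. At the four boundary indices $-1,0,n,n+1$, (A.7) gives $\|\tau_k\|_1\le C\epsilon$. All other $\tau_k$ vanish.

*Step 3: a Fourier multiplier.* The function $\lambda(s)=(1-r_t)^2+r_t(2-\sqrt{4-s})$ satisfies $\lambda(\Lambda_i)=\lambda_i$. Fix a smooth cutoff $\varpi$ supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Set
$$X(s)=\big[\chi(\lambda(s))-\chi(\lambda(0))\big]\varpi(N^2s),$$
extended by zero for $|s|>N^{-2}$. Then $|X^{(l)}|\le CN^{2l-2}$ for $0\le l\le6$. With $\omega(\theta)=2-2\cos\theta$, define
$$K_i(\theta)=\frac{X(\Lambda_i)-X(\omega)}{\Lambda_i-\omega}=\int_0^1X'\big(\Lambda_i+s(\omega-\Lambda_i)\big)\,ds.$$
Write $\widehat F_i(\theta)=\sum_kF_{k,i}\mathrm e^{-\mathrm ik\theta}$, and likewise for $\sigma$ and $\tau$. By (A.7), $\sum_i\widehat F_i=0$. Together with (A.8), this gives
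$$\sum_i\chi(\lambda_i)\widehat F_i=\sum_i\big(X(\Lambda_i)-X(\omega)\big)\widehat F_i=\sum_iK_i\big[(\mathrm e^{\mathrm i\theta}-1)\widehat\sigma_i+\widehat\tau_i\big].\tag{A.9}$$

We bound the derivatives of $K_i$ of order $0\le l\le5$ in two regions.

- If $|\theta|\le4/N$, then $|\omega^{(l)}|\le CN^{l-2}$. The integral formula gives $|K_i^{(l)}|\le CN^l$.
- If $4/N\le|\theta|\le\pi$, then $\omega\ge4\theta^2/\pi^2>2N^{-2}$. Hence $K_i=X(\Lambda_i)/(\Lambda_i-\omega)$ with $|X(\Lambda_i)|\le CN^{-8}$, and $|K_i^{(l)}|\le CN^{l-6}$.

By integration by parts, the $j$-th Fourier coefficients of $K_i$ and of $(\mathrm e^{\mathrm i\theta}-1)K_i$ are at most $CN^{-1}(1+|j|/N)^{-5}$ and $CN^{-2}(1+|j|/N)^{-5}$, uniformly in $i$. So (A.9) yields
$$\begin{aligned}\Big|\sum_i\chi(\lambda_i)F_{t,i}\Big|&\le C\sum_j(1+|j|/N)^{-5}\big(N^{-2}\|\sigma_{t+j}\|_1+N^{-1}\|\tau_{t+j}\|_1\big)\\&\le CN^{-2}\sum_j(1+|j|/N)^{-5}\tilde a_{t+j}\\&\le C(1+\epsilon N)\,\Xi_t.\end{aligned}$$
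In the second line, the boundary indices are absorbed because $N^{-1}\epsilon\le N^{-2}a_0=N^{-2}a_n$. The third line uses $\sum_{|j|\ge|i|}(1+|j|/N)^{-5}\le CN(1+|i|/N)^{-4}$. This proves (A.5).

*Step 4: the mixed term.* The difference in (A.6) equals $\langle\chi(A)\psi_{t+1},\psi_{t+2}-\psi_t\rangle$. By (A.1),
$$\psi_{t+1}=r_t(1+\gamma_{t+1}-A)^{-1}(\psi_{t+2}+\psi_t)+O(a_{t+1}).$$
With $\tilde\chi(\lambda)=r_t\chi(\lambda)/(1+\gamma_{t+1}-\lambda)$, the difference is therefore
$$\langle\psi_{t+2},\tilde\chi(A)\psi_{t+2}\rangle-\langle\psi_t,\tilde\chi(A)\psi_t\rangle+O(\epsilon a_{t+1}).$$
Since $\|\tilde\chi\|_{C^6[-1,1]}\le C$, applying (A.5) at $t$ and $t+1$ proves (A.6). ∎

Now introduce the positive definite matrices
$$Q=(A-z)^{-1},\qquad P_k=(2+2\gamma_k-z-A)^{-1},$$
and put
$$v_k=(1-w_k)\psi_k+r_k\psi_{k+1},\qquad\Theta_k=\langle v_k,P_kP_{k+1}v_k\rangle.$$

**Lemma 3.** *Under $(\mathrm I_n)$,*
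$$\phi_n^2\langle q_n,Qq_n\rangle+2\sum_{k=0}^{n-1}\phi_k^2(\Delta\gamma_k)\Theta_k\le2\phi_n^2+C\epsilon\mathcal M.$$

*Proof.* Let $y_{-1}=\bar y_{-1}=0$ and
$$y_k=\phi_kq_k=r_k(\phi_{k+1}\psi_k-\phi_k\psi_{k+1}),\qquad\bar y_k=\phi_kv_k=r_k(\phi_{k+1}\psi_k+\phi_k\psi_{k+1}).$$
By (A.1) and (A.3),
$$y_k-y_{k-1}=\phi_k(Q^{-1}\psi_k+e_k),\qquad\bar y_k+\bar y_{k-1}=\phi_k(P_k^{-1}\psi_k-e_k).$$
Hence
$$\langle y_k,Qy_k\rangle-\langle y_{k-1},Qy_{k-1}\rangle=\phi_k\langle\psi_k+Qe_k,\,y_k+y_{k-1}\rangle,$$
$$\langle\bar y_k,P_k\bar y_k\rangle-\langle\bar y_{k-1},P_k\bar y_{k-1}\rangle=\phi_k\langle\psi_k-P_ke_k,\,\bar y_k-\bar y_{k-1}\rangle.$$
Add these two identities. The inner products between different $\psi$'s cancel, because
$$y_k+\bar y_k+y_{k-1}-\bar y_{k-1}=2(r_k\phi_{k+1}-r_{k-1}\phi_{k-1})\psi_k.$$
Sum over $0\le k\le n$ and use $P_k-P_{k+1}=2(\Delta\gamma_k)P_kP_{k+1}$. The result is
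$$\langle y_n,Qy_n\rangle+\langle\bar y_n,P_n\bar y_n\rangle+2\sum_{k=0}^{n-1}\phi_k^2(\Delta\gamma_k)\Theta_k=2(1-w_n)\phi_n^2+\mathcal R,$$
where
$$\mathcal R=\sum_{k=0}^n\phi_k\big\langle e_k,\,Q(y_k+y_{k-1})-P_k(\bar y_k-\bar y_{k-1})\big\rangle.$$
By Lemma 1(b) and (A.1),
$$|\mathcal R|\le C\Big(\frac{\epsilon}{m-z}+1\Big)\sum_{k=0}^n\phi_k^2\|e_k\|\le C\epsilon\mathcal M.$$
Dropping the nonnegative term containing $P_n$ finishes the proof. ∎

**Lemma 4.** *If $\epsilon$ is a sufficiently small absolute constant, then $(\mathrm I_n)$ implies*
$$\phi_n^2\langle q_n,Qq_n\rangle+\tfrac1{16}(1+\mathcal D+\mathcal G)\le3\phi_n^2.\tag{A.10}$$

*Proof.* The case $n=0$ follows directly from Lemma 3. For $n\ge1$ we bound the sum in Lemma 3 from below.

*Step 1: the variation of $\Theta$.* Write $\Theta_k=\Phi_k(w_k,\gamma_k,\gamma_{k+1})$, where
$$\Phi_k(w,\gamma,\gamma')=\big\langle v,(2+2\gamma-z-A)^{-1}(2+2\gamma'-z-A)^{-1}v\big\rangle,\qquad v=(1-w)\psi_k+\sqrt{\gamma'}\,\psi_{k+1}.$$
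Near $(0,1,1)$, the function $\Phi_k$ is within $O(\epsilon)$, in the $C^1$ norm, of
$$\frac{(1-w+\sqrt{\gamma'})^2}{4(1+\gamma)(1+\gamma')}.$$
At $(0,1,1)$ this function has value $\frac14$ and gradient $(-\frac14,-\frac18,0)$. At fixed arguments near this point, Lemma 2 gives $|\Phi_{k+1}-\Phi_k|\le C\Xi_k$. Consequently $\Theta_k=\frac14+O(\epsilon)$ for $k\ge1$, and
$$\Delta\Theta_k=-\tfrac18\Delta\gamma_k+O(|\Delta w_k|+\Xi_k)\qquad(1\le k\le n-2).$$
Since $\gamma_0=0$, we also have $\Theta_0=\frac12+O(\epsilon)$.

Put $\vartheta_k=\Theta_k-\frac18\Delta\gamma_k$ for $1\le k\le n-1$, and set $\vartheta_0=\vartheta_1$ and $\vartheta_n=\vartheta_{n-1}$. If $n=1$, take $\vartheta_0=\vartheta_1=\frac14$. Then $\vartheta_k=\frac14+O(\epsilon)$ for all $k$, and
$$\Delta\vartheta_k=-\tfrac18\Delta\gamma_{k+1}+O(|\Delta w_k|+\Xi_k)\qquad(1\le k\le n-2).$$
Lemmas 1(a) and 2 now give
$$\Big(\sum_{k=0}^{n-1}\phi_k^2(\Delta\vartheta_k)^2\Big)^{1/2}\le\tfrac18\sqrt{\mathcal G}+C\epsilon^{1/4}\sqrt{\mathcal M}.\tag{A.11}$$

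*Step 2: a flux identity.* Put $J_{-1}=0$ and
$$J_k=(1-w_k)\phi_k^2\frac{\Delta w_k}{w_{k+1}},\qquad p_k=(1-w_k)\Big(1-\frac z{w_k}\Big).$$
Substituting (A.2) gives $D_k+J_k=\phi_k^2(\gamma_{k+1}-p_k)$ and $J_{k-1}=\phi_k^2(\gamma_k-p_k)$. Thus
$$\phi_k^2\Delta\gamma_k=D_k+J_k-J_{k-1}\qquad(0\le k\le n-1).\tag{A.12}$$
Also $w_k/w_{k+1}\le1/\gamma_{k+1}\le1+C\epsilon$. It follows that
$$J_k^2\le(1+C\epsilon)\phi_k^2D_k,\qquad J_{n-1}\ge-C\epsilon\phi_n^2.\tag{A.13}$$

*Step 3: summation by parts.* By (A.12),
$$\sum_{k=0}^{n-1}\phi_k^2(\Delta\gamma_k)\Theta_k=\gamma_1(\Theta_0-\vartheta_0)+\tfrac18\mathcal G+\sum_{k=0}^{n-1}\big(D_k\vartheta_k-J_k\Delta\vartheta_k\big)+J_{n-1}\vartheta_n.$$
By (A.11), (A.13) and Cauchy–Schwarz, this is at least
$$\tfrac14+\tfrac18\mathcal G+\tfrac14\mathcal D-\tfrac18\sqrt{\mathcal D\mathcal G}-C\epsilon^{1/4}\mathcal M\ \ge\ \tfrac1{16}(1+\mathcal D+\mathcal G)-C\epsilon^{1/4}\mathcal M.$$
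Lemma 3 therefore gives
$$\phi_n^2\langle q_n,Qq_n\rangle+\tfrac18(1+\mathcal D+\mathcal G)\le2\phi_n^2+C\epsilon^{1/4}\mathcal M.$$
Choosing $\epsilon$ so that $C\epsilon^{1/4}\le\frac1{16}$ proves (A.10). ∎

From now on $\epsilon$, and hence $c_0$, is fixed.

**Lemma 5.** *Hypothesis (A.1) implies $(\mathrm I_n)$ and*
$$\prod_{k=s}^{t-1}r_k\le z^{-1/2}(1-\sqrt z)^{t-s}\qquad(0\le s\le t\le n+1).\tag{A.14}$$

*Proof.* By (A.1) and (A.2),
$$q_k=\frac{r_{k-1}}{1-w_{k-1}}\,q_{k-1}+(A-z)\psi_k+e_k,\tag{A.15}$$
where the first term is absent for $k=0$. Thus $\|q_0\|\le2h^2$, and $(\mathrm I_0)$ holds.

Suppose $(\mathrm I_k)$ holds for some $k\le n$. Apply Lemma 4 with $k$ in place of $n$. Since $Q\succeq h^{-2}I$, it gives $\|q_k\|\le2h$, and hence $r_k\le1-w_k+2h$. Using $h=\epsilon/6$, we obtain
$$w_{k+1}\le h^2+w_k(1-w_k+5h)\le h^2+\epsilon-\epsilon^2+5h\epsilon\le\epsilon.$$
If $k<n$, then (A.15) also gives $\|q_{k+1}\|\le3h+2h^2\le\epsilon$. By induction, $(\mathrm I_n)$ holds and $w_{n+1}\le\epsilon$.

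By (A.2), $r_k^2=(1-w_k)(w_{k+1}-z)/w_k$. For $s<t$, therefore,
$$\prod_{k=s}^{t-1}r_k^2=\frac{(1-w_s)(w_t-z)}{w_s}\prod_{k=s+1}^{t-1}\Big(1+z-w_k-\frac z{w_k}\Big)\le\frac\epsilon z(1-\sqrt z)^{2(t-s-1)},$$
because $w+z/w\ge2\sqrt z$. Finally, $\epsilon\le(1-\sqrt z)^2$, which gives (A.14). ∎

## Appendix B. Proof of Theorem 3.1

All gradients lie in the span of the spectral components of $g_0$. Let $A$ be the restriction of $\alpha H$ to this span, and put $m=\alpha\mu$. Then $mI\preceq A\preceq h^2I$, and Algorithm 1 gives
$$g_k-g_{k+1}=Ag_k+\gamma_k(g_{k-1}-g_k).$$

Suppose $g_0,\dots,g_n\neq0$. Put $r_k=\|g_{k+1}\|/\|g_k\|$ and $\psi_k=g_k/\|g_k\|$, taking any unit vector in the span for $\psi_{n+1}$ if $g_{n+1}=0$. Dividing the recurrence by $\|g_k\|$ gives (A.1) with $e_k=0$, for every $z\in(0,m)$.

By Lemma 5, $r_n\ge1-2\epsilon$, so no gradient vanishes. Letting $z\uparrow m$ in (A.14) proves (2). By (A.10), $\phi_n^2\ge\frac1{48}$, and so
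$$\frac{\|g_n\|}{\|g_0\|}=\frac1{\phi_n}\prod_{k<n}(1-w_k)\le7.$$

It remains to prove (3). For each fixed $k$, the quantities $w_k$ and $\phi_k$ converge as $z\uparrow m$, because the denominators in their recursions stay away from zero. We keep the same symbols for the limits. They satisfy (A.2) and (A.3) with $z=m$, together with
$$m\le w_k\le\epsilon,\qquad1+\mathcal D+\mathcal G\le48\phi_n^2\quad\text{for every }n.\tag{B.1}$$

Choose a unit vector $u$ with $Au=mu$ and $\langle u,\psi_0\rangle\ne0$. The sequence $\langle u,\psi_k\rangle$ also satisfies (A.3). Hence
$$\phi_k=\frac{\langle u,\psi_k\rangle}{\langle u,\psi_0\rangle}.$$
So $\phi_k$ is bounded above, and by (B.1) it is bounded away from zero. The series defining $\mathcal D$ and $\mathcal G$ therefore converge, which forces $\Delta w_k\to0$ and $\Delta\gamma_k\to0$.

Let $\ell_k=\ln(\phi_{k+1}/\phi_k)=\ln((1-w_k)/r_k)$. Then $\Delta\ell_k\to0$, and all sums of consecutive $\ell_k$ are bounded in absolute value by some $S$. For each fixed $j\ge1$,
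$$j\ell_k=\ell_k+\dots+\ell_{k+j-1}+o(1).$$
Thus $\limsup_k|\ell_k|\le S/j$ for every $j$, and $\ell_k\to0$. Now (A.2) reads
$$\Delta w_k=m+w_k(1-w_k)\mathrm e^{-2\ell_k}-w_k=m-w_k^2+o(1).$$
Hence $w_k\to\sqrt m$ and $r_k=(1-w_k)\mathrm e^{-\ell_k}\to1-\sqrt m$. This is (3). ∎

## Appendix C. Proof of Theorem 3.2

We first recall two standard consequences of A3.3; compare [21].

Along the gradient flow, while $f>f^*$, the quantity $\sqrt{f-f^*}$ decreases at speed at least $\sqrt{\mu/2}\,\|\nabla f\|$. The flow from $x$ therefore has length at most $\|\nabla f(x)\|/\mu$. If this number and $\|x-x_0\|$ are both less than $R/2$, the flow converges to a point $\hat x\in\mathcal B$ with
$$f(\hat x)=f^*,\qquad\|x-\hat x\|\le\|\nabla f(x)\|/\mu.\tag{C.1}$$
Next, $\nabla^2f(\hat x)\succeq0$, and expanding A3.3 along an eigenvector with eigenvalue $\lambda$ gives $\mu\lambda\le\lambda^2$. So the nonzero eigenvalues of $\nabla^2f(\hat x)$ lie in $[\mu,L]$.

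Put
$$m=\alpha\mu,\qquad z=\alpha\mu',\qquad\rho=1-\sqrt z,\qquad\xi_k=\delta\rho^k+\nu_k,\qquad\xi_{-1}=0.$$
Below, $K$ denotes constants depending only on $\alpha,\mu,\mu',L_2$. Take $\delta\le\frac12$, so that
$$\tfrac12\|\nabla f(x_k)\|\le\|g_k\|\le\tfrac32\|\nabla f(x_k)\|.$$

We prove (4) by induction. It is trivial for $t=0$. Suppose it holds for $0\le s\le t\le n$, with $g_0,\dots,g_n\ne0$. The FR recursion has the solution
$$d_k=\|g_k\|^2\sum_{j=0}^k\frac{g_j}{\|g_j\|^2}.$$
The induction hypothesis gives $\|d_k\|\le\|g_k\|/z\le K\delta\rho^k$ for $k\le n$. For small $\delta$, the points $x_0,\dots,x_{n+1}$ thus lie within distance less than $R/2$ of $x_0$. Smoothness gives
$$r_k:=\frac{\|g_{k+1}\|}{\|g_k\|}\le K\quad(k\le n),\qquad\|g_k\|\le K\delta\rho^k\quad(k\le n+1).$$
If $g_{n+1}=0$, the algorithm stops at a point where $f=f^*$, and we are done.

Otherwise, let $\hat x_k$ be given by (C.1), and put $H=\nabla^2f(\hat x_{n+1})$. Both $x_k$ and $\hat x_k$ lie within $K\delta\rho^k$ of $\hat x_{n+1}$. By A3.2 and A3.4,
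$$\|g_k-H(x_k-\hat x_k)\|\le K\xi_k\|g_k\|\qquad(k\le n+1),\tag{C.2}$$
$$\|g_k-g_{k+1}-\alpha Hd_k\|\le K(\xi_k+\xi_{k+1})\|g_k\|\qquad(k\le n).\tag{C.3}$$

Let $u_k=g_k/\|g_k\|$. Combining (C.3) at $k$ and $k-1$ with $d_k=g_k+\gamma_kd_{k-1}$ gives
$$\|r_ku_{k+1}+r_{k-1}u_{k-1}-(1+\gamma_k-\alpha H)u_k\|\le K(\xi_{k-1}+\xi_k+\xi_{k+1}).$$
By (C.2), for small $\delta$ there are unit vectors $\psi_k$ in the range of $H$ with $\|\psi_k-u_k\|\le K\xi_k$. Let $A$ be the restriction of $\alpha H$ to this range, so that $mI\preceq A\preceq h^2I$. The $\psi_k$ satisfy the recurrence in (A.1), with
$$\sum_{k=0}^n(k+1)^3\|e_k\|\le K\sum_{k\ge0}(k+1)^3\xi_k\le K\delta.$$
The constant $K$ does not depend on $n$. Choose $\delta$ so that $K\delta\le m-z$. Lemma 5 then gives (4) for $0\le s\le t\le n+1$, which completes the induction.

Finally, $\sum_k\|d_k\|<\infty$, so the iterates converge in $\mathcal B$. The gradient vanishes at the limit, and A3.3 gives $f=f^*$ there. ∎

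## Appendix D. Proof of Corollary 3.1

The iteration bound follows from (2) with $s=0$ and the inequality $1-u\le\mathrm e^{-u}$.

For a constant momentum $\beta$, the characteristic roots $\rho_1,\rho_2$ at the eigenvalue $\mu$ solve
$$\rho^2-(1+\beta-\alpha\mu)\rho+\beta=0.$$
Hence $(1-\rho_1)(1-\rho_2)=\alpha\mu$. One of the roots is therefore within $\sqrt{\alpha\mu}$ of $1$, and its modulus is at least $1-\sqrt{\alpha\mu}$. By (3), this is exactly the convergence factor of Algorithm 1. ∎
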